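# A Short Proof of the Convergence Bound for Federated Learning over Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, a short proof is given for the convergence bound of Chen, Yang, Saad, Yin, Poor, and Cui for federated learning (FL) with user selection and packet errors. The known proof treats aggregation as a gradient step with an error and estimates the second moment of that error. Here, no gradient error is formed. Instead, one quadratic function is attached to each user, and the aggregated model is compared with an exact gradient step. The received users together cost nothing, because a mean minimizes a sum of squared distances. The cost of each missing user is bounded using the diameter of a ball. These two facts yield the bound with its original constants, and the argument extends to arbitrary norms. Examples show that the printed statement needs two corrections: its iteration index is off by one, and its factor $A$ must be changed when $A>1$. The corrected statement is proved for all parameter values.

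## I. Introduction

In wireless federated learning (FL), users train local models on their own data, and a base station (BS) averages the models that reach it. Some users are not selected, and the packets of others are lost. Theorem 1 of Chen *et al.* [1] shows that both effects enter a bound on the training loss through one number, the expected fraction of the data missing from a learning step. The power control, user selection, and resource allocation in [1] all rest on this theorem, so it is useful to have a direct explanation of it.

### A. Related Works

The closest work, and the shortest earlier route to the bound that we know, is that of Friedlander and Schmidt [2]. They write a subsampled gradient as the full gradient plus an error. They then split the error into a reweighting term and an omitted term, and bound it by repeated triangle inequalities [2, Secs. 2 and 3.1]. The proof in [1] follows these steps and then relaxes the square of the missing fraction to its first power. Ajalloeian and Stich [3] give a general theorem for biased gradients, but its hypotheses are bounds on the bias and noise, so the error must still be estimated. Ren *et al.* [4] use the same error vector for FL with pruning. Su *et al.* [5] estimate the selection bias of a different aggregation rule under adversarial dropouts. All of these works compare the update direction with the true gradient.

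We use the majorization-minimization view of a gradient step instead. This view is classical. Mairal [6] develops it for finite sums, and Dieuleveut *et al.* [7] design FL algorithms in which the server aggregates the users' surrogate functions. Comparing the minimizers of a sum with and without some of its terms is also familiar from the stability analysis of Bousquet and Elisseeff [8]. Our last step is Polyak's argument for linear convergence [9], [10], which [1]–[3] use as well. None of these tools is ours, but we have not seen them combined to prove the bound in [1].

### B. Contributions

The contribution of this paper is a proof of [1, Theorem 1] that omits the estimation of the gradient error altogether. In particular:

- We show that a learning step obeys the usual descent inequality, with one additive charge for each missing user. The bound is therefore linear in the packet losses from the start. The proof invokes no result of [1]–[10].
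- We give examples showing that the two corrections to the printed statement are needed. Neither changes the limiting bound for $A<1$ that [1] goes on to optimize.
- We show that the same argument gives the same constants for steepest descent in any norm.

Section II fixes the model, Section III states the results, and Section IV concludes. The proofs are in the Appendix.

## II. System Model and Problem Formulation

### A. Machine Learning Model

There are $U$ users. User $i$ holds $K_i\ge1$ samples with differentiable losses $f_{i1},\dots,f_{iK_i}$ on $\mathbb R^d$. Put

$$K=\sum_{i=1}^U K_i,\qquad p_i=\frac{K_i}{K},\qquad F=\frac1K\sum_{i=1}^U\sum_{k=1}^{K_i}f_{ik}.$$

Given the global model $\boldsymbol g_t$ and the learning rate $\lambda$, the local gradient and local model of user $i$ are

$$\boldsymbol v_{i,t}=\frac1{K_i}\sum_{k=1}^{K_i}\nabla f_{ik}(\boldsymbol g_t),\qquad \boldsymbol w_{i,t+1}=\boldsymbol g_t-\lambda\boldsymbol v_{i,t}. \tag{1}$$

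We define these vectors for unselected users too, so that $\sum_i p_i\boldsymbol v_{i,t}=\nabla F(\boldsymbol g_t)$.

### B. Packet Error Rates

Let $a_i\in\{0,1\}$ indicate whether user $i$ is selected, and let $q_i\in[0,1]$ be its packet error rate. In [1], $q_i=q_i(\boldsymbol r_i,P_i)$ depends on the resource block and the transmit power. The form of this dependence plays no role here.

Let $\mathcal S_t$ be the set of users whose models are correctly received at step $t$. Given the past, user $i$ belongs to $\mathcal S_t$ with probability $a_i(1-q_i)$. Errors of different users need not be independent. The BS computes

$$\boldsymbol g_{t+1}=\frac{\sum_{i\in\mathcal S_t}p_i\boldsymbol w_{i,t+1}}{\sum_{i\in\mathcal S_t}p_i}. \tag{2}$$

If $\mathcal S_t$ is empty, a case left undefined in [1], the BS keeps $\boldsymbol g_{t+1}=\boldsymbol g_t$. Writing $\mathbb E_t$ for expectation given the past, the expected fraction of missing data is

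$$\varepsilon=\mathbb E_t\sum_{i\notin\mathcal S_t}p_i=\frac1K\sum_{i=1}^UK_i\,(1-a_i+a_iq_i). \tag{3}$$

### C. Problem Formulation

Let $\boldsymbol g^*$ minimize $F$. The problem is to bound $\Delta_t=\mathbb E\big(F(\boldsymbol g_t)-F(\boldsymbol g^*)\big)$ in terms of $\varepsilon$ and the initial gap $\Delta_0<\infty$.

## III. Analysis of the FL Convergence Rate

We use the following assumptions from [1].

- $F$ is $\mu$-strongly convex with $\mu>0$, and $\nabla F$ is $L$-Lipschitz. Thus, for all $\boldsymbol g$ and $\boldsymbol y$,

$$F(\boldsymbol g)+\nabla F(\boldsymbol g)^T(\boldsymbol y-\boldsymbol g)+\frac\mu2\|\boldsymbol y-\boldsymbol g\|^2\le F(\boldsymbol y)\le F(\boldsymbol g)+\nabla F(\boldsymbol g)^T(\boldsymbol y-\boldsymbol g)+\frac L2\|\boldsymbol y-\boldsymbol g\|^2. \tag{4}$$

- There are constants $\zeta_1,\zeta_2\ge0$ such that, for every sample and every iterate,

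$$\|\nabla f_{ik}(\boldsymbol g_t)\|^2\le\zeta_1+\zeta_2\|\nabla F(\boldsymbol g_t)\|^2. \tag{5}$$

The left inequality in (4) is the definition of strong convexity. The right one follows by integrating $\nabla F$ along a segment. Together they give $\mu\le L$. The second derivatives assumed in [1] are not needed.

**Theorem 1** ([1, Theorem 1], corrected). *Let $\lambda=1/L$ and*

$$A=1-\frac\mu L+\frac{4\mu\zeta_2}{L}\,\varepsilon .$$

*If $A\le1$, then for every $t\ge0$,*

$$\Delta_t\le A^t\Delta_0+\frac{2\zeta_1}{LK}\sum_{i=1}^UK_i\,(1-a_i+a_iq_i)\,\frac{1-A^t}{1-A}, \tag{6}$$

*where the last fraction means $t$ when $A=1$. If $A>1$, then (6) holds with $A$ replaced by $4\zeta_2\varepsilon$.*

*Proof:* The complete argument is in Appendix A. ∎

The proof attaches to user $i$ the quadratic

$$Q_i(\boldsymbol y)=\boldsymbol v_{i,t}^T(\boldsymbol y-\boldsymbol g_t)+\frac L2\|\boldsymbol y-\boldsymbol g_t\|^2. \tag{7}$$

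An exact gradient step minimizes $\sum_i p_iQ_i$, whereas the BS minimizes the same sum over the received users only. Hence only the missing users can make the aggregate worse than the exact step, as measured by this sum. Each of them is charged in proportion to its sample size, which explains the form of (6).

This comparison removes four steps of the earlier proof [1, (13), (26)–(30)]:

1. rewriting the update with an error vector and expanding the descent inequality in it;
2. splitting that vector into two sums, one of them with a random denominator;
3. bounding and recombining the two sums;
4. passing from the second moment of the missing fraction to its mean.

Apart from the comparison, all that remains is the standard proof of the error-free rate $(1-\mu/L)^t$, which Theorem 1 contains as the case $\varepsilon=0$. The earlier route does pass through an intermediate estimate that is quadratic in the missing fraction. Ours does not, and the theorem does not need one.

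The statement printed in [1, (17)] has $\Delta_{t+1}$ on the left of (6) and places no condition on $A$. Both differences come from slips in the derivation. The recursion in [1, (35)] is applied $t$ times where $t+1$ applications are needed. The substitution of [1, (33)] into [1, (32)] requires $1-4\zeta_2\varepsilon\ge0$, which is the condition $A\le1$. No other proof can recover the printed statement in general.

**Proposition 1.** *Under (4) and (5), even with convex sample losses:*

*(a) when $A>1$, inequality (6) with $A$ unchanged can fail for every $t\ge1$, whether its left side is $\Delta_t$ or $\Delta_{t+1}$;*

*(b) when $A<1$, inequality (6) with $\Delta_{t+1}$ on the left can fail at both $t=0$ and $t=1$.*

*Proof:* Appendix B gives the examples. ∎

The optimization in [1, Sec. IV] assumes $A<1$ and uses only the limit $D=2\zeta_1\varepsilon/(L(1-A))$ of the bound, so the corrections do not affect it. In that regime the right side of (6) equals $D+A^t(\Delta_0-D)$. If training starts with $\Delta_0\ge D$, this expression is nonincreasing in $t$, and Theorem 1 also gives the inequality exactly as printed.

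The expansion in the error vector used in [1] and [2] relies on the Euclidean norm. The comparison of quadratics does not.

**Proposition 2.** *Let $\|\cdot\|$ be any norm on $\mathbb R^d$. Use this norm in (4) and (7), and its dual $\|\cdot\|_*$ in (5). Suppose that the BS takes $\boldsymbol g_{t+1}$ to be a minimizer of $\sum_{i\in\mathcal S_t}p_iQ_i$, keeping $\boldsymbol g_t$ if $\mathcal S_t$ is empty. Then the conclusions of Theorem 1 hold unchanged.*

*Proof:* Appendix C lists the changes to the argument. ∎

For the maximum norm, this covers the sign update $\boldsymbol g_{t+1}=\boldsymbol g_t-\frac1L\|\boldsymbol u\|_1\operatorname{sign}(\boldsymbol u)$, where $\boldsymbol u$ is the weighted mean of the received gradients. The error-free case of Proposition 2 is known [11].

## IV. Conclusion

We have proved the convergence bound of [1], with its original constants and two necessary corrections, without estimating a gradient error. The BS minimizes the received part of a quadratic upper bound on the loss, and each missing user adds a bounded charge. Adding these charges to the usual analysis of gradient descent gives the theorem.

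## Appendix

### A. Proof of Theorem 1

Fix $t$ and write $\boldsymbol g,\boldsymbol v_i,\boldsymbol w_i,\mathcal S$ for $\boldsymbol g_t,\boldsymbol v_{i,t},\boldsymbol w_{i,t+1},\mathcal S_t$. Put $G=(\zeta_1+\zeta_2\|\nabla F(\boldsymbol g)\|^2)^{1/2}$. By (1) and (7),

$$Q_i(\boldsymbol y)=\frac L2\|\boldsymbol y-\boldsymbol w_i\|^2-\frac{\|\boldsymbol v_i\|^2}{2L}.$$

We compare $\boldsymbol g_{t+1}$ with the exact gradient step $\boldsymbol z=\boldsymbol g-\nabla F(\boldsymbol g)/L$.

*Received users.* A weighted mean minimizes the weighted sum of squared distances. Hence $\sum_{i\in\mathcal S}p_iQ_i(\boldsymbol g_{t+1})\le\sum_{i\in\mathcal S}p_iQ_i(\boldsymbol z)$, which also holds if $\mathcal S$ is empty.

*Missing users.* By (5), $\|\boldsymbol v_i\|\le G$. So the ball of radius $G/L$ about $\boldsymbol g$ contains every $\boldsymbol w_i$, and therefore $\boldsymbol g_{t+1}$. Hence $Q_i(\boldsymbol g_{t+1})-Q_i(\boldsymbol z)\le\frac L2\|\boldsymbol g_{t+1}-\boldsymbol w_i\|^2\le 2G^2/L$.

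The upper bound in (4), followed by these two facts, gives

$$F(\boldsymbol g_{t+1})-F(\boldsymbol g)\le\sum_{i=1}^Up_iQ_i(\boldsymbol g_{t+1})\le\sum_{i=1}^Up_iQ_i(\boldsymbol z)+\frac{2G^2}{L}\sum_{i\notin\mathcal S}p_i. \tag{8}$$

By (7), $\sum_ip_iQ_i(\boldsymbol z)=-\|\nabla F(\boldsymbol g)\|^2/(2L)$. Taking $\mathbb E_t$ and using (3), we obtain

$$\mathbb E_tF(\boldsymbol g_{t+1})-F(\boldsymbol g)\le-\frac{1-4\zeta_2\varepsilon}{2L}\|\nabla F(\boldsymbol g)\|^2+\frac{2\zeta_1\varepsilon}{L}. \tag{9}$$

Minimizing each of the three members of (4) over $\boldsymbol y$ gives

$$2\mu\big(F(\boldsymbol g)-F(\boldsymbol g^*)\big)\le\|\nabla F(\boldsymbol g)\|^2\le2L\big(F(\boldsymbol g)-F(\boldsymbol g^*)\big). \tag{10}$$

If $A\le1$, that is, $4\zeta_2\varepsilon\le1$, insert the lower bound of (10) into (9) and take expectations to get $\Delta_{t+1}\le A\Delta_t+2\zeta_1\varepsilon/L$. If $A>1$, the upper bound gives the same recursion with $4\zeta_2\varepsilon$ in place of $A$. In both cases the factor is nonnegative, and iterating from $\Delta_0$ proves the theorem. ∎

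### B. Proof of Proposition 1

Both examples have two users, $\boldsymbol g=(\alpha,\beta)\in\mathbb R^2$, $K_1=1$, $(a_1,a_2)=(1,0)$, $q_1=0$, and $L=1$. Thus $\boldsymbol g_{t+1}=\boldsymbol g_t-\nabla f_{11}(\boldsymbol g_t)$.

(a) Let $K_2=2$ and $\mu=1/23$, and take

$$f_{11}=\frac{3\alpha^2+\mu\beta^2}{2},\qquad f_{2k}=\frac{\mu\beta^2}{2},\qquad\text{so that}\quad F=\frac{\alpha^2+\mu\beta^2}{2}.$$

Condition (5) holds everywhere with $\zeta_1=0$ and $\zeta_2=9$. Here $\varepsilon=2/3$ and $A=2$. Starting from $\boldsymbol g_0=(1,0)$, we get $\boldsymbol g_t=((-2)^t,0)$ and $\Delta_t=4^t/2$. The right side of (6) is only $2^t/2$.

(b) Let $K_2=40$, and take

$$f_{11}=\frac{\alpha^2}{8}-\alpha+\frac{\beta^2}{2},\qquad f_{2k}=1.05\,\alpha+\frac{\beta^2}{2},\qquad\text{so that}\quad F=\alpha+\frac{\alpha^2}{328}+\frac{\beta^2}{2}.$$

Then $\mu=1/164$ and $F(\boldsymbol g^*)=-82$. Starting from $\boldsymbol g_0=(0,0)$, we get $\beta_t=0$ and $\alpha_{t+1}=\frac34\alpha_t+1\in[0,4]$. So (5) holds at every iterate with $\zeta_1=1.05^2$ and $\zeta_2=0$. Here $\varepsilon=40/41$, $A=163/164$, and $\Delta_0=82$.

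Since $\alpha_1=1$ and $\alpha_2=7/4$, we have $\Delta_1>83$ and $\Delta_2>83.75$. The right side of (6) equals $82$ at $t=0$, and it equals $81.5+2\zeta_1\varepsilon<83.66$ at $t=1$. ∎

For fixed $t$, both sides of (6) are continuous in $q_1$ in these examples, so each violation persists for small positive packet error rates.

### C. Proof of Proposition 2

We keep the abbreviations of Appendix A and define $G$ with the dual norm. For any $\boldsymbol v$, the minimum of $\boldsymbol v^T\boldsymbol h+\frac L2\|\boldsymbol h\|^2$ on the sphere $\|\boldsymbol h\|=r$ is $-r\|\boldsymbol v\|_*+Lr^2/2$. Its global minimum is therefore $-\|\boldsymbol v\|_*^2/(2L)$, and every minimizer has norm $\|\boldsymbol v\|_*/L$.

Applying this to the weighted mean of the received gradients gives $\|\boldsymbol g_{t+1}-\boldsymbol g\|\le G/L$, which is also true if $\mathcal S$ is empty. Let $\boldsymbol z$ minimize $\sum_ip_iQ_i$, whose minimum is $-\|\nabla F(\boldsymbol g)\|_*^2/(2L)$. For every user,

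$$Q_i(\boldsymbol g_{t+1})-Q_i(\boldsymbol z)\le\Big(\frac{G^2}{L}+\frac{G^2}{2L}\Big)+\frac{G^2}{2L}=\frac{2G^2}{L}.$$

The inequality for the received users holds by the definition of $\boldsymbol g_{t+1}$. Thus (8)–(10) hold with $\|\nabla F(\boldsymbol g)\|_*$ in place of $\|\nabla F(\boldsymbol g)\|$, and the same recursion follows. ∎
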